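# A short proof of the fixed point and stability theorem for single-cycle threshold-linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Whether a feedback loop can oscillate depends on its sign and on its strength. Zang, Liu, Helson and Kumar made this precise for a threshold-linear network consisting of one directed cycle. Their setting has equal decay rates, no delays, at least one inhibitory node, and positive external input to exactly the inhibited nodes. They determined the fixed points and their stability when all segments of the cycle are weak or all are strong, apart from one critical coupling. Here, we give a short, self-contained proof of their theorem. The fully active fixed point is written as an alternating series, and every stability assertion follows from one Lyapunov estimate of classical type. No determinants or bounds on the initial state are needed. In the same setting, the proof shows that a strong cycle with an odd number of inhibitory nodes is globally stable below the threshold of linear instability, a case originally described as stable but "not globally".

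## Introduction

Negative feedback is a common source of rhythmic activity in neural and genetic circuits. Since the signs of connections are easier to measure than their strengths, one would like to know how much the signs determine. Thomas (1981) conjectured that sustained oscillations require a loop with an odd number of inhibitory connections. Snoussi (1998) and Gouzé (1998) proved versions of this conjecture for smooth systems whose Jacobian has a constant sign pattern.

Threshold-linear networks (TLNs) are not smooth, because a connection switches off when its target falls below threshold. Zang et al. (2024, Theorem 2) analysed the TLN on a single cycle and used the result to study oscillations in the basal ganglia. Their proof constructs an invariant box and computes the fully active fixed point by Cramer's rule. It then determines the signs of the resulting determinants case by case and computes a spectrum for each possible support. We know of no other proof of the whole theorem.

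The globally stable cases are related to an older literature. The factor $1/\cos(\pi/n)$ in the theorem is that of the secant criterion (Tyson and Othmer, 1978; Thron, 1991). Arcak and Sontag (2006) showed that this criterion characterizes diagonal stability of negative cycles. Diagonal stability implies global stability for Hopfield networks (Forti and Tesi, 1995) and for firing-rate networks with equal decay rates (Hu and Wang, 2002). Retnaraj et al. (2026) recently allowed unequal decay rates, and applied their criterion to a three-node cycle with equal weights adapted from Zang et al. These criteria do not identify supports, and they do not cover the bistable and unstable cases.

Here, we prove the whole theorem of Zang et al., under the hypotheses recalled below, together with their companion theorem on acyclic networks. We borrow two ideas from the literature above, a diagonal rescaling and an integral Lyapunov function, but we invoke none of its theorems. The proofs, in Appendix 1, use only calculus and linear algebra.

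## Results

### Structural conditions for stability

#### Threshold linear network model

The network TLN$(W,b)$ is the system

$$\dot x=-x+[Wx+b]_+,\qquad x\in\mathbb R^n, \tag{1}$$

where $[s]_+=\max(s,0)$ acts on each coordinate. Its graph has an edge $j\to i$ when $W_{ij}\neq0$. The *support* of a fixed point is the set of nodes in $[n]=\{1,\dots,n\}$ at which it is positive. A fixed point $x^*$ is *globally exponentially stable* if there are $C,c>0$ such that every solution satisfies $|x(t)-x^*|\le Ce^{-ct}|x(0)-x^*|$ for $t\ge0$. Such a point is globally asymptotically stable and is the only fixed point.

In a *single-cycle network*, $n\geq2$ and nodes are numbered modulo $n$. Node $i$ is excitatory ($\varepsilon_i=1$) or inhibitory ($\varepsilon_i=-1$) and has a weight $w_i>0$. We assume

$$W_{i+1,i}=\varepsilon_iw_i,\qquad b_{i+1}=0\ \text{ if }\varepsilon_i=1,\qquad b_{i+1}>0\ \text{ if }\varepsilon_i=-1, \tag{2}$$

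and all other entries of $W$ are zero.

Suppose there are $n_I\ge1$ inhibitory nodes. Their targets $a_1<\dots<a_{n_I}$ are the *inhibited* nodes, and we read the index of $a_k$ modulo $n_I$. The *segment* $S_k$ starts at $a_k$ and follows the cycle until just before $a_{k+1}$. It is the whole cycle if $n_I=1$. Thus the last node of each segment is its only inhibitory node. Define the segment gains and the mean weight by

$$r_k=\frac{b_{a_k}}{b_{a_{k+1}}}\prod_{i\in S_k}w_i,\qquad \rho=(w_1\cdots w_n)^{1/n},\qquad\text{so that}\quad r_1\cdots r_{n_I}=\rho^n. \tag{3}$$

### Analytical results

The two theorems, and conditions 4–7, are numbered as in the arXiv version of Zang et al.

**Theorem 1.** *If the graph of TLN$(W,b)$ has no directed cycle (self-connections count as cycles), then the network has a globally exponentially stable fixed point.*

**Theorem 2.** *Consider a single-cycle network (eq. 2) with $n_I\ge1$, and the conditions*

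$$r_k<1\quad\text{for all }k\qquad\text{(weak segments)}, \tag{4}$$

$$r_k>1\quad\text{for all }k\qquad\text{(strong segments)}, \tag{5}$$

$$\rho\cos(\pi/n)<1, \tag{6}$$

$$\rho\cos(\pi/n)>1. \tag{7}$$

*Suppose $n_I$ is even.*

- *Under eq. 4, there is a unique fixed point. It has support $[n]$ and is globally exponentially stable.*
- *Under eq. 5, there are exactly three fixed points. Two are asymptotically stable and have the complementary supports $S_1\cup S_3\cup\dots\cup S_{n_I-1}$ and $S_2\cup S_4\cup\dots\cup S_{n_I}$. The third has support $[n]$ and is unstable.*

*Suppose $n_I$ is odd.*

- *Under eq. 4, there is a unique fixed point. It has support $[n]$ and is globally exponentially stable.*
- *Under eqs. 5 and 6, there is a unique fixed point. It has support $[n]$ and is globally exponentially stable.*
- *Under eqs. 5 and 7, there is a unique fixed point. It has support $[n]$ and is unstable.*

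*Remark* 1. For odd $n_I$ under eqs. 5 and 6, the original statement reads "asymptotically stable (not globally)", and the original proof establishes local stability. If the parenthesis means that global stability is not being claimed, Theorem 2 strengthens the statement. If it means that global stability fails, Theorem 2 shows that it is incorrect. For example, with three inhibitory nodes, $w_i=3/2$ and $b_i=1$, every solution converges to $(2/5,2/5,2/5)$.

*Remark* 2. Zang et al. restrict the initial state to the box in which $0\le x_j\le b_{a_k}w_{a_k}\cdots w_{j-1}$ for $j\in S_k$. Our conclusions also hold with this restriction. Indeed, eq. 12 below shows that all fixed points lie in the box and that the fully active one lies in its interior, so its instability is visible from within the box. We also allow the two-node excitatory–inhibitory cycle, which they treat separately.

*Remark* 3. If some $w_i$ is zero, the graph is no longer a cycle and eq. 5 cannot hold. Theorem 1 then gives global stability. Under eq. 4 the first series in eq. 13 still gives the fixed point, whose support is $[n]$ exactly when no excitatory weight is zero.

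### Intuition behind the proof of the theorems

At rest, each segment relays the activity of its first node. The cycle therefore reduces to the scalar rule $u\mapsto[1-r_ku]_+$. Unrolling this rule backwards for weak segments, or forwards for strong ones, gives an alternating series with decreasing terms, whose sum is positive. With strong segments, a silent segment releases the next one, which then silences the one after. This pattern closes up only when $n_I$ is even.

For stability, we are free to change the unit in which each activity is measured. In suitable units all weights have magnitude $\rho$, so $W$ is a multiple of an orthogonal matrix. Its eigenvalues then control its quadratic form, which is all that the Lyapunov estimate needs. In an acyclic network, a change of units makes all weights as small as we like, and the same estimate applies.

## Discussion

### Comparison with the original proof

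The two series in eq. 13 replace Cramer's rule, the determinant expansions and their sign analysis, and they do not depend on the parity of $n_I$. Lemma 1 replaces the invariant box and the separate stability arguments for acyclic networks, weak cycles, strong odd cycles and partly silent fixed points. Only one spectrum is computed.

We retain from Zang et al. the spectrum of the cycle and the observation that silence propagates to alternate segments. Our series are infinite counterparts of the finite alternating sums in their determinants.

### Relation to diagonal stability

Lemma 1 is not a new stability criterion. It is a special case of the results of Hu and Wang (2002) and Retnaraj et al. (2026, Theorem IV.6). Its integral term is the Lur'e–Postnikov function used by Forti and Tesi (1995), written in the input variable $Wx+b$ (see Miller and Fumarola, 2012). The rescaling that equalizes the weights comes from Arcak and Sontag (2006). The global stability in Remark 1 can also be obtained by combining these works.

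That route rests on much longer arguments. The proof of Retnaraj et al., designed for unequal decay rates, uses invariance of domain, a Fenchel–Young gap and auxiliary activation functions. Here the fixed point is explicit and the decay rates are equal, so two differential inequalities suffice. Our contribution is to reduce the whole classification to this estimate and one scalar recurrence.

### Scope

Like the original, Theorem 2 does not classify cycles that mix weak and strong segments, or strong odd cycles with $\rho\cos(\pi/n)=1$. In its last case it shows that no fixed point is stable, but it does not assert that a periodic orbit exists.

## Appendix 1

### Proof of theorems 1 and 2

We use the Euclidean inner product and norm, and write $\|\cdot\|$ for the operator norm. The vector field in eq. 1 is globally Lipschitz, so solutions are unique and exist for all time.

### Background on global stability

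**Lemma 1.** *Suppose there are a diagonal matrix $D$ with positive diagonal entries and a number $\mu<1$ such that*

$$\langle p,D^{-1}WDp\rangle\le\mu|p|^2\qquad\text{for all }p\in\mathbb R^n. \tag{8}$$

*Then any fixed point $x^*$ of TLN$(W,b)$ is globally exponentially stable.*

*Proof.* Since $[Dy]_+=D[y]_+$, the substitution $x=Dy$ gives TLN$(D^{-1}WD,D^{-1}b)$. So we may assume $D=I$. Put

$$z=x-x^*,\qquad v=Wx+b,\qquad v^*=Wx^*+b,\qquad p=[v]_+-[v^*]_+ .$$

Then $\dot z=p-z$ and $v-v^*=Wz$. Define

$$V=\sum_{i=1}^n\int_{v_i^*}^{v_i}\big([s]_+-[v_i^*]_+\big)\,ds .$$

Because $[\cdot]_+$ is nondecreasing and 1-Lipschitz, we have $0\le V\le\frac12|Wz|^2$ and $\langle p,Wz\rangle\ge|p|^2$. Hence

$$\dot V=\langle p,W(p-z)\rangle\le-(1-\mu)|p|^2,\qquad \frac{d}{dt}|z|^2=2\langle z,p-z\rangle\le|p|^2-|z|^2 .$$

Let $L=|z|^2+V/(1-\mu)$ and $K=1+\|W\|^2/(2-2\mu)$. Then $|z|^2\le L\le K|z|^2$ and $\dot L\le-|z|^2\le-L/K$. Therefore $|z(t)|^2\le Ke^{-t/K}|z(0)|^2$. □

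### Proof of Theorem 1

Number the nodes so that $W_{ij}\ne0$ only when $j<i$. The equations $x_i=[\sum_{j<i}W_{ij}x_j+b_i]_+$ define a fixed point one coordinate at a time. For $D=\operatorname{diag}(\theta,\theta^2,\dots,\theta^n)$, the entries $W_{ij}\theta^{j-i}$ of $D^{-1}WD$ tend to $0$ as $\theta\to\infty$. So eq. 8 holds with $\mu=1/2$ for large $\theta$, and Lemma 1 applies. □

### Proof of Theorem 2

**The spectrum.** The equation $Wq=\lambda q$ reads $\varepsilon_iw_iq_i=\lambda q_{i+1}$ for all $i$. Going once around the cycle shows that it has a nonzero solution exactly when $\lambda^n=(-1)^{n_I}\rho^n$. The largest real part of an eigenvalue of $W$ is thus

$$\mu=\begin{cases}\rho&\text{if $n_I$ is even},\\ \rho\cos(\pi/n)&\text{if $n_I$ is odd}.\end{cases} \tag{9}$$

Set $d_1=1$ and $d_{i+1}=d_iw_i/\rho$, which is consistent around the cycle because $\prod_i w_i=\rho^n$. For $D=\operatorname{diag}(d_1,\dots,d_n)$,

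$$(D^{-1}WD)_{i+1,i}=\varepsilon_i\rho . \tag{10}$$

So $D^{-1}WD$ is $\rho$ times a signed permutation matrix, and in particular it is normal. By the spectral theorem, it satisfies the inequality in eq. 8 with the $\mu$ of eq. 9.

**The fixed point equations.** Fixed points are nonnegative, so at a fixed point $x_{i+1}=w_ix_i$ whenever $i$ is excitatory. Writing $u_k=x_{a_k}/b_{a_k}$, we get

$$x_j=u_k\,b_{a_k}w_{a_k}\cdots w_{j-1}\qquad(j\in S_k), \tag{11}$$

where the product of weights is empty for $j=a_k$. The input to node $a_{k+1}$ is then $b_{a_{k+1}}(1-r_ku_k)$. Hence fixed points correspond, through eq. 11, to the $n_I$-periodic solutions of

$$u_{k+1}=[1-r_ku_k]_+ . \tag{12}$$

The support $\sigma$ of a fixed point is the union of the segments $S_k$ with $u_k>0$.

#### 1. When $\sigma=[n]$

Define

$$u_k=\begin{cases}1-r_{k-1}+r_{k-1}r_{k-2}-r_{k-1}r_{k-2}r_{k-3}+\cdots&\text{under eq. 4},\\[6pt] \dfrac1{r_k}-\dfrac1{r_kr_{k+1}}+\dfrac1{r_kr_{k+1}r_{k+2}}-\cdots&\text{under eq. 5}.\end{cases} \tag{13}$$

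Each series alternates, with terms decreasing strictly to $0$ in absolute value, so $u_k>0$. Each is $n_I$-periodic in $k$ and satisfies $u_{k+1}=1-r_ku_k$ term by term. So eq. 12 holds, and we obtain a fixed point $x^*$ with support $[n]$.

Any fixed point with this support solves $(I-W)x=b$. All eigenvalues of $W$ have modulus $\rho$, and by eq. 3 we have $\rho<1$ under eq. 4 and $\rho>1$ under eq. 5. Hence $I-W$ is invertible, and $x^*$ is the only such point. Its stability is decided by eq. 9.

- Under eq. 4, or under eqs. 5 and 6 with $n_I$ odd, we have $\mu<1$. By Lemma 1, $x^*$ is globally exponentially stable, and so it is the only fixed point.
- Under eq. 5 with $n_I$ even, or under eqs. 5 and 7 with $n_I$ odd, we have $\mu>1$. All inputs are positive at $x^*$, so nearby eq. 1 is the linear system $\dot x=(W-I)(x-x^*)$. This has an eigenvalue with real part $\mu-1>0$, so $x^*$ is unstable.

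#### 2. When $\sigma\subsetneq[n]$

Only eq. 5 remains to be considered. If $u_k=0$, then eq. 12 gives $u_{k+1}=1$ and $u_{k+2}=[1-r_{k+1}]_+=0$. So $u$ alternates between $0$ and $1$. For odd $n_I$ this contradicts periodicity. For even $n_I$ both alternating sequences solve eq. 12, and they give exactly two further fixed points, with the stated supports.

Take either of them, and choose $k$ with $u_k=1$. The input to node $a_{k+1}$ is $b_{a_{k+1}}(1-r_k)<0$, so near the fixed point this node obeys $\dot x_{a_{k+1}}=-x_{a_{k+1}}$. Deleting its incoming edge and its external input therefore leaves the vector field unchanged in a neighbourhood of the point. The resulting network is acyclic, so the point is asymptotically stable by Theorem 1. □
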